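# On the Approximability of Indel Parsimony with Edge-Dependent Asymmetric Affine Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Indel Parsimony Problem asks for a cheapest set of insertions and deletions explaining the gaps of a multiple alignment on a given phylogenetic tree. Chindelevitch, Li, Blais and Blanchette proved it NP-complete and asked whether their fractional relaxation yields an approximation guarantee. We study their most general model, in which costs are affine, asymmetric and edge-dependent. We first show that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $2^{\sqrt n/(\log n)^{c}}$ on binary trees with $n$ leaves, for some constant $c$. Under Gap-ETH, none has ratio $2^{o(\sqrt n)}$. Second, we show unconditionally that the fractional relaxation has integrality gap $2^{\Omega(n)}$. Both constructions use alignments whose length is superpolynomial in $n$. Finally, we give a polynomial-time algorithm with ratio $2^{O(\sqrt{n\log n})}$ for all trees and alignment lengths. Under ETH, the best polynomial-time ratio in this model, as a function of the number of species, is therefore $2^{n^{1/2\pm o(1)}}$.

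*Keywords:* Indel parsimony; Ancestral reconstruction; Hardness of approximation; Integrality gap; Multistage optimization.

## 1. Background and Motivation

To reconstruct an ancestral sequence from a multiple alignment, one must decide which columns the ancestor contained. A single insertion or deletion can affect many columns, so these decisions interact. Chindelevitch et al. [1] formalized the task as the Indel Parsimony Problem (IPP) and proved that it is NP-complete. They also gave an integer linear program (ILP) for the model in which every branch has its own affine costs for insertions and for deletions. On mammalian data, the fractional relaxation certified optimality for more than 99.7% of the subproblems solved. They asked whether it provides a guaranteed approximation bound.

This paper studies how good a guarantee can be in that model, whether it comes from the relaxation or from any other polynomial-time method. We measure the guarantee by the number $n$ of species, because in genomic applications the alignment is far longer than the tree is large. A ratio polynomial in $n$ may seem a modest goal, but under the Exponential Time Hypothesis the best ratio is $2^{n^{1/2\pm o(1)}}$.

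The square root has a simple origin. Costs at $D$ different scales can make an algorithm lose a constant factor $D$ times over, and about $2^{D^2}$ columns keep those scales apart. Once there are about $2^n$ columns, however, exact dynamic programming takes polynomial time. The two effects meet at $D\approx\sqrt n$.

After defining the problem, we state the lower bound (Section 4). We then show that the relaxation can underestimate the optimum by a factor $2^{\Omega(n)}$ (Section 5). Finally, we rewrite the IPP as a problem about switching Boolean variables (Section 6) and derive an algorithm that nearly matches the lower bound (Section 7). The lower bounds use widely varying costs and make no claim about the unit-cost model.

## 2. Related work

The closest result is the NP-completeness theorem of [1], which covers binary trees when costs depend on the edge. The exact methods of Fredslund et al. [2] and Snir and Pachter [3] take exponential time in the worst case. Moutet et al. [4] describe all optimal solutions of the unit-cost, deletion-only problem, and Mrzik et al. [5] survey current methods. We know of no published approximation guarantee, inapproximability factor or integrality gap for the general model of [1].

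Our auxiliary problem is a multistage problem in the sense of Gupta et al. [6]; a multistage form of 2SAT is studied by Fluschnik [7]. Its constraints are dual Horn clauses, whose closure under coordinatewise OR is classical [8]. Its one-step case contains Minimum Monotone Satisfying Assignment, so part (c) of Theorem 4.1 is inherited from Dinur and Safra [9]. That source of hardness cannot give a ratio above the number of variables, as parts (a) and (b) require.

To go further we combine two known ideas. One is the amplification of a gap by composing an instance with itself, as done for longest paths [10]. The other is nested repetition at separated weight scales, familiar from the weighted $k$-server problem [11, 12]. Our construction spreads a single hard instance over all the scales, so the gap grows while the number of variables stays linear.

## 3. Problem definition

Let $T$ be a rooted tree with $n\ge2$ leaves, in which every internal node has at least two children. Each leaf $v$ carries a binary row $A_v[1..L]$, where 1 means that a character is present. Every column contains a 1, and two all-one columns $0$ and $L+1$ are added at every node. Logarithms are in base 2, and algorithms are deterministic.

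### 3.1. Basic definitions

**Definition 1 (Admissible extension).** Let $S_i$ be the smallest connected subtree containing the leaves with a 1 in column $i$. An assignment of rows to the internal nodes is an *admissible extension* if $A_v[i]=1$ whenever $v\in S_i$.

**Definition 2 (Anchors and events).** Let $e$ be an edge with parent $u$ and child $v$. Column $i$ is an *anchor* of $e$, is *inserted* on $e$, or is *deleted* on $e$ when $(A_u[i],A_v[i])$ is $(1,1)$, $(0,1)$ or $(1,0)$, respectively. The columns strictly between two consecutive anchors form a *segment*.

- If a segment has $l\ge1$ inserted columns, they form one *insertion*, of cost $\alpha_el+\beta_e$.
- If it has $l\ge1$ deleted columns, they form one *deletion*, of cost $\delta_el+\gamma_e$.

Insertions and deletions are called *events*. We call $\beta_e,\gamma_e$ *opening costs* and $\alpha_e,\delta_e$ *character costs*.

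### 3.2. The Indel Parsimony Problem

INDEL PARSIMONY PROBLEM (IPP)

**Given:** The tree $T$, the rows at its leaves, and non-negative integers $\alpha_e,\beta_e,\delta_e,\gamma_e$ for each edge.

**Find:** An admissible extension whose events have minimum total cost.

We denote this minimum by $\mathrm{OPT}$. An algorithm has *ratio* $r$ if it always returns an extension of cost at most $r\cdot\mathrm{OPT}$.

### 3.3. The Switching Problem

A *clause* has the form $a\to b_1\vee\dots\vee b_h$ with $h\ge0$. Its *head* $a$ is a variable or the true constant $\top$, and its *body* consists of the variables $b_j$. An empty body, written $\emptyset$, is false.

SWITCHING PROBLEM

**Given:** $K$ Boolean variables $x$ with weights $w_x\ge0$, and $m$ steps, each with a set of clauses.

**Find:** Values $z_x(t)\in\{0,1\}$ that satisfy the clauses of each step $t$ and minimize $\sum_xw_x\,\mathrm{runs}(z_x)$.

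Here $\mathrm{runs}(z_x)$ counts the maximal runs of 1's in $z_x(1),\dots,z_x(m)$. A feasible $z$ is a *schedule*, and $\mathrm{opt}(I)$ is the minimum cost of a schedule for the instance $I$.

**Definition 3 (Variation).** A *window* is an interval $J$ of steps. The *variation* of $z$ in $J$ is
$$\sum_x w_x\,\bigl|\{t:\ t,t+1\in J,\ z_x(t)\ne z_x(t+1)\}\bigr|.$$

Each run accounts for at most two changes. The variations of a schedule in disjoint windows therefore sum to at most twice its cost.

## 4. Hardness of approximating the Indel Parsimony Problem

By the sparsification lemma [13], ETH implies that 3SAT with $N$ clauses cannot be decided in time $2^{o(N)}$. Let $\varepsilon$-GAP-3SAT be the problem of distinguishing satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\varepsilon$ of the clauses. We use Gap-ETH [14, 15] in its sparse form: for some $\varepsilon,\eta>0$, $\varepsilon$-GAP-3SAT with $q$ clauses cannot be solved in time $O(2^{\eta q})$.

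**Theorem 4.1.** *The following hold for the IPP, even on binary trees with all cost parameters at most $L$.*

*(a) Under ETH, there is a constant $c$ such that no polynomial-time algorithm has ratio $2^{\sqrt n/(\log n)^{c}}$.*

*(b) Under Gap-ETH, no polynomial-time algorithm has ratio $2^{o(\sqrt n)}$.*

*(c) Unless P = NP, no polynomial-time algorithm has ratio $2^{(\log (nL))^{1-\xi}}$, for any fixed $0<\xi<1$.*

**Proof.** See Appendix A. □

In (a) and (b), $L$ is superpolynomial in $n$. Theorem 7.2 shows that this is unavoidable.

## 5. Limits of the fractional relaxation

The ILP of [1] has a variable for each entry $A_v[i]$. Each of its other variables belongs to one edge and is determined by the two rows of that edge, through the logical conditions in Table 1 of [1]. Each constraint concerns a single edge, and the objective is the sum of the edge costs. We treat all formulations of this kind at once.

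**Definition 4 (Edgewise solution).** An *edgewise solution* assigns to each edge $e$ a probability distribution $\mu_e$ on admissible extensions. For every $v$ and $i$, the probability that $A_v[i]=1$ must be the same under all the $\mu_e$. The *value* of the solution is $\sum_e\mathbb E_{\mu_e}[\text{cost of the events on }e]$.

Averaging the variables of each edge $e$ under $\mu_e$ gives a feasible point of the fractional relaxation with the same value. This point remains feasible if any valid inequalities on the variables of single edges are added.

**Theorem 5.1.** *For every $D\ge1$, there is an IPP instance on a binary tree with $n=12D+16$ leaves that has $\mathrm{OPT}>0$ and an edgewise solution of value at most $3(3/4)^D\,\mathrm{OPT}$.*

**Proof.** See Appendix B. □

In the general cost model, no rounding procedure can therefore guarantee a factor $2^{o(n)}$ relative to the fractional optimum.

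## 6. Switching formulation

**Theorem 6.1.** *An IPP instance can be transformed in polynomial time into a switching instance with $K\le8n$ and $m=2L$. Solutions of either instance can be converted in polynomial time into solutions of the other, at no greater cost.*

**Proof.** An *arc* is an ordered pair $f=(u,v)$ of adjacent nodes, so there are at most $4n-4$ arcs. Column $i$ is *dropped* on $f$ if $A_u[i]=1$ and $A_v[i]=0$. Depending on the direction of $f$, this is a deletion or an insertion. Introduce a variable $o_f$ weighted by the corresponding opening cost, and a variable $y_f$ weighted by the corresponding character cost.

Let $\Pi_i(v)$ be the set of arcs on the path from $S_i$ to $v$, which is empty if $v\in S_i$. Step $2i-1$ has the following clauses:

1. $\top\to\bigvee_{g\in\Pi_i(v)}y_g$, for each leaf $v$ with $A_v[i]=0$.
2. $y_f\to o_f$, for each arc $f$.
3. $o_f\to\bigvee_{g\in\Pi_i(u)\cup\Pi_i(v)}y_g$, for each arc $f=(u,v)$.

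Step $2i$ has the clauses $y_f\to\emptyset$ for all $f$.

Given an admissible extension, set $y_f=1$ exactly at those steps $2i-1$ for which column $i$ is dropped on $f$. For each event on $f$, set $o_f=1$ from the odd step of its first column to that of its last column. Elsewhere set $o_f=0$. The cost is unchanged, and clause 2 holds. A column absent at $v$ is dropped on some arc of $\Pi_i(v)$, which gives clause 1. It also gives clause 3, since $o_f=1$ at step $2i-1$ only if $i$ is not an anchor of that edge.

Given a schedule, put $A_v[i]=1$ if and only if $y_g=0$ at step $2i-1$ for all $g\in\Pi_i(v)$. This is admissible, and it agrees with the leaves by clause 1. If $i$ is dropped on $f=(u,v)$, then $\Pi_i(v)\not\subseteq\Pi_i(u)$, so $\Pi_i(v)=\Pi_i(u)\cup\{f\}$. Hence $y_f=o_f=1$ at step $2i-1$. If $i$ is an anchor of that edge, then $o_f=0$ at this step by clause 3.

Thus different columns dropped on $f$ lie in different runs of $y_f$, and different events on $f$ lie in different runs of $o_f$. The extension costs no more than the schedule. □

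## 7. A divide-and-conquer approximation

### 7.1. Few distinct weights

The algorithm cuts the steps into windows in which the heaviest variables can be held constant, and handles the other variables recursively.

**Theorem 7.1.** *Let $K\ge2$. Consider a switching instance $I$ with at most $K$ variables, $m\le2^K$ steps and at most $d$ distinct weights, all positive. In time $K^{O(d)}$ times a polynomial in $K$ and the size of $I$, one can decide whether $I$ has a schedule and, if so, find one of cost at most $(6K^3)^d\,\mathrm{opt}(I)$.*

**Proof.** We use induction on $d$. If $d=0$, there are no variables, and $I$ is feasible exactly when it has no clauses. Otherwise let $w$ be the largest weight. Call the variables of weight $w$ *heavy* and the others *light*, and put $r=(6K^3)^{d-1}$.

For a window $J$, a set $U$ of heavy variables and $a\in U\cup\{\top\}$, define an instance $I(J,U,a)$ on the light variables as follows.

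- Keep only the steps of $J$.
- Discard every clause whose body meets $U$, or whose head is a heavy variable other than $a$.
- In the remaining clauses, erase heavy variables from the bodies and replace the head $a$ by $\top$.

Call $a$ *bad* if the recursive algorithm finds $I(J,U,a)$ infeasible or returns a cost above $rKw$.

**Algorithm: Test(window $J$)**

**Initialization:** Let $U$ be the set of all heavy variables.

**Iteration:** Solve $I(J,U,a)$ recursively for each $a\in U\cup\{\top\}$. If $\top$ is bad, fail. If some $a\in U$ is bad, remove it from $U$ and iterate again.

**Termination:** When nothing is bad, set exactly the heavy variables in $U$ to 1 throughout $J$. On the light variables, return the coordinatewise OR of the $|U|+1$ schedules found.

*A successful test returns a schedule on $J$ of cost at most $2K^2rw$.* Consider a clause whose head is true and whose body misses $U$. If its head $a$ is in $U\cup\{\top\}$, the schedule for $I(J,U,a)$ makes its body true. If its head is light, that head is true in one of the combined schedules, which also makes the body true. The number of runs is subadditive under OR, so the cost is at most $Kw+(K+1)rKw\le2K^2rw$.

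*The test succeeds if some schedule $z$ has variation less than $w$ in $J$.* In that case the heavy variables are constant on $J$. Let $Z$ be the set of those equal to 1. The light part of $z$, restricted to $J$, costs at most $(K-1)w$ for the runs that start at the first step, and less than $w$ for the others. While $Z\subseteq U$, this light part is a schedule of $I(J,U,a)$ for every $a\in Z\cup\{\top\}$, so no such $a$ is bad. Hence $Z\subseteq U$ holds throughout, and the test does not fail.

The main algorithm computes two candidates and returns the cheaper one.

1. Solve $I([1,m],\emptyset,\top)$ recursively and set all heavy variables to 0.
2. Test $[1,m]$. Whenever a test fails, split its window as evenly as possible and test both halves. Concatenate the schedules of the successful windows.

A one-step window has variation zero. If its test fails, the algorithm can therefore report that $I$ is infeasible.

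Suppose that $I$ is feasible. If $\mathrm{opt}(I)<w$, an optimal schedule uses no heavy variable, and the first candidate costs at most $r\,\mathrm{opt}(I)$. Now assume $\mathrm{opt}(I)\ge w$. An optimal schedule has variation at least $w$ in every failed window. Windows at the same splitting depth are disjoint, so at most $2\,\mathrm{opt}(I)/w$ of them fail. Since $m\le2^K$, failures occur at no more than $K$ depths. The number of successful windows is thus at most
$$1+2K\,\mathrm{opt}(I)/w\le3K\,\mathrm{opt}(I)/w.$$
The second candidate therefore costs at most $6K^3r\,\mathrm{opt}(I)$.

Each test makes at most $(K+1)^2$ recursive calls, and each step belongs to at most $K+1$ tested windows. A step thus appears in $K^{O(1)}$ instances at the next level of recursion, and in $K^{O(d)}$ instances overall. This gives the running time. □

### 7.2. Arbitrary costs

**Theorem 7.2.** *The IPP has a polynomial-time algorithm with ratio*
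$$2^{O\left(\sqrt{\log n\,\cdot\,\min\{n,\ \log(nL)\}}\right)}.$$
*In particular, its ratio is $2^{O(\sqrt{n\log n})}$ for every $L$.*

**Proof.** Apply Theorem 6.1 to obtain an instance $I$. If $m>2^K$, solve $I$ exactly by dynamic programming over the $2^K$ assignments at each step. There are at most $4^Km\le m^3$ transitions.

Otherwise, let $\rho=2^{\lceil\sqrt{\log K\log(Km)}\,\rceil}$. Try each possibility $w^*$ for the largest weight used by an optimal schedule, including $w^*=0$, and fix all heavier variables to 0. If $w^*=0$, every remaining schedule costs zero, and Theorem 7.1 with unit weights finds one if one exists.

If $w^*>0$, round each remaining weight up to the nearest number $\rho^jw^*/(Km)$ with $j\ge0$ an integer. For the correct guess we have $w^*\le\mathrm{opt}(I)$. A schedule has at most $Km$ runs, so the rounded optimum is at most $(\rho+1)\,\mathrm{opt}(I)$. The number of distinct weights is
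$$d\le2+\log_\rho(Km)\le3\sqrt{\log(Km)/\log K}.$$

Apply Theorem 7.1 for each guess and keep the cheapest schedule. Both the ratio $(\rho+1)(6K^3)^d$ and the time factor $K^{O(d)}$ are $2^{O(\sqrt{\log K\log(Km)})}$, which is polynomial in $Km$. Finally, $K\le8n$, $m=2L$ and $\log(Km)\le K+\log K$. □

## 8. Conclusion and future work

For edge-dependent, asymmetric affine costs, and assuming ETH, the best polynomial-time ratio for the IPP in terms of the number of species is $2^{n^{1/2\pm o(1)}}$. A combinatorial algorithm attains this order, whereas the fractional relaxation has gap $2^{\Omega(n)}$. Any proof explaining the good behavior observed in [1] must therefore use properties of the costs or of the data.

We leave the following questions open.

- Can the factor $\sqrt{\log n}$ in the exponent of Theorem 7.2 be removed?
- What is the best ratio when insertions and deletions have the same cost function on each edge, or when all character costs are zero?
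- Does the indel maximum likelihood problem have a similar threshold?

## Appendix A. Inapproximability proof for the IPP

The proof has two stages. We first build switching instances whose optimum behaves like a product of $D$ vertex cover sizes. We then simulate these instances in the IPP, using four leaves per variable.

### A.1. Definitions

A switching instance is *simple* if its weights are positive integers and each step has exactly one clause, subject to two conditions. The variables of the clause are distinct, and its body has at most two variables (at least one if the head is $\top$).

A simple instance with largest weight $w_{\max}$ has $\mathrm{opt}(I)\le mw_{\max}$. Indeed, it suffices to set one body variable to 1 at each step with head $\top$.

An *$(s,D)$-graph* is a graph $G$ whose vertices are partitioned into sets $V_1,\dots,V_D$ of size $3s$, each containing $s$ vertex-disjoint triangles. Its other edges are arbitrary. We write $V_{\le j}=V_1\cup\dots\cup V_j$ and define
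$$\pi(G)=\min\Bigl\{\prod_{j=1}^D|C\cap V_j| :\ C\text{ is a vertex cover of }G\Bigr\}.$$
Every vertex cover has at least $2s$ vertices in each $V_j$.

### A.2. A product construction for the Switching Problem

**Theorem A1.** *Let $G$ be an $(s,D)$-graph and let $R=12s\,2^D$. There is a simple instance $I_G$ with $3sD+1$ variables such that:*

*(i) $\mathrm{opt}(I_G)\ge R^D\pi(G)$;*

*(ii) if $G$ has a vertex cover of size $2sD$, then $\mathrm{opt}(I_G)\le2(2sR)^D$.*

*Its number of steps, its weights and the time to construct it are $2^{O(D^2+D\log s)}$.*

**Proof.** The variables are the vertices of $G$ and one extra variable $y$ of weight 1. Each vertex of $V_j$ has weight
$$w_j=2R^{D-j}(3s)^{D+1-j}.$$
Put $V_0=\{\top\}$. For $x\in V_{j-1}$ we define a sequence of steps $\Psi_j(x)$, by downward recursion on the *level* $j$.

The sequence $\Psi_{D+1}(x)$ has the three steps $y\to\emptyset$, $\ x\to y$, $\ y\to\emptyset$. For $j\le D$, the sequence $\Psi_j(x)$ consists of $R$ copies of the following *block*:

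- one step $x\to u\vee v$ for each edge $uv$ with $u\in V_j$ and $v\in V_{\le j}\setminus\{x\}$;
- then the sequences $\Psi_{j+1}(u)$, for all $u\in V_j$.

Let $I_G=\Psi_1(\top)$. It has at most $3\bigl(R((3sD)^2+3s)\bigr)^D$ steps, and the size bounds follow.

*Proof of (i).* Let $C$ be a vertex cover of $G[V_{\le j-1}]$. Define $F_j(C)$ as the minimum of $\prod_{i\ge j}|C'\cap V_i|$ over the vertex covers $C'$ of $G$ with $C'\cap V_{\le j-1}=C$. Adding all later vertices to $C$ shows that $F_j(C)\le(3s)^{D+1-j}$.

Fix a schedule and an occurrence of $\Psi_j(x)$. Suppose that the variables of $V_{\le j-1}$ are constant there, that those equal to 1 form such a cover $C$, and that $x\in C\cup\{\top\}$. We claim that the variation in this occurrence is at least $2R^{D+1-j}F_j(C)$.

For $j=D+1$, the variable $y$ must change twice, as required. For $j\le D$, it suffices to show that each of the $R$ blocks has variation at least $2R^{D-j}F_j(C)$. If a variable of $V_j$ changes inside the block, the variation is at least $w_j$, which is enough.

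Otherwise, let $C_j\subseteq V_j$ consist of the variables equal to 1 in the block. Since $x$ is true, the clauses force $C\cup C_j$ to cover $G[V_{\le j}]$; the omitted edges are covered by $x$ itself. By induction, the claim holds for the occurrence of $\Psi_{j+1}(u)$ for each $u\in C_j$. The block therefore has variation at least
$$|C_j|\cdot2R^{D-j}F_{j+1}(C\cup C_j)\ \ge\ 2R^{D-j}F_j(C).$$
This proves the claim. For $j=1$ it gives variation at least $2R^D\pi(G)$, and (i) follows.

*Proof of (ii).* Let $C$ be a cover of size $2sD$, so that $|C\cap V_j|=2s$ for all $j$. Declare $\Psi_1(\top)$ *active*. An occurrence of $\Psi_{j+1}(u)$ is active if it lies in an active occurrence of level $j$ and $u\in C$.

Set the variables of $C\cap V_j$ to 1 during the active occurrences of level $j$. Set $y=1$ at the middle step of each active occurrence of level $D+1$. All other values are 0.

In an inactive occurrence of $\Psi_j(x)$, the head $x$ is 0. In an active occurrence of level $j\le D$, all of $C\cap V_{\le j}$ is 1. Every clause is therefore satisfied. There are $(2sR)^{j-1}$ active occurrences of level $j$, so the cost is at most
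$$(2sR)^D+\sum_{j=1}^D(2sR)^{j-1}\,2s\,w_j=(2sR)^D\Bigl(1+\frac{6s}{R}\sum_{j=1}^D(3/2)^{D-j}\Bigr)\le2(2sR)^D.\qquad\square$$

### A.3. Simulating the Switching Problem by the IPP

A variable will be true while an insertion is in progress on a designated edge. A column that is not inserted there is pushed through the tree and becomes an anchor of another edge, where it interrupts insertions. Guide columns select its route, and character costs determine where it can be deleted cheaply.

**Theorem A2.** *Let $I$ be a simple instance with $K$ variables and $m$ steps. In time polynomial in $K$, $m$ and $w_{\max}$, one can construct a positive integer $\Lambda$ and an IPP instance with*
$$\Lambda\,\mathrm{opt}(I)\le\mathrm{OPT}\le\Lambda\,(\mathrm{opt}(I)+1).$$
*Its tree is binary with $4(K+3)$ leaves, and its cost parameters are at most $L$.*

**Construction.** A *symbol* is a variable, the constant $\top$, or one of two false constants $\bot_1,\bot_2$. Pad the bodies with false constants, so that each clause reads $a\to b\vee c$ with three distinct symbols. Put
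$$\kappa=(4K+17)m,\qquad P=\kappa\,m\,w_{\max},\qquad\Lambda=\kappa P^3.$$
Then $P^4=\Lambda mw_{\max}\ge\Lambda\,\mathrm{opt}(I)$.

Start from a rooted binary tree, the *core*, with one tip $x^1$ for each symbol $x$. It has $2K+4$ edges. Extend each tip as follows.

- The children of $x^1$ are a leaf $\ell_x^1$ and a node $x^2$. The edge $x^1x^2$ is the *gate* of $x$.
- The children of $x^2$ are a leaf $\ell_x^2$ and a node $x^3$. The edge $x^2x^3$ is the *switch* of $x$.
- The children of $x^3$ are two leaves. Together with $x^3$, they form the set $H_x$.

An event of length $l$ has the following cost.

| Edge | Insertion | Deletion |
|---|---|---|
| Core edge | $P^3$ | $P^3$ |
| Gate | $P^3$ | $P^2l$ |
| Switch of a variable $x$ | $\Lambda w_x$ | $l$ |
| Switch of a constant | $P^4$ | $l$ |
| Leaf edge inside $H_\top$ | $0$ | $P^4$ |
| Any other leaf edge | $0$ | $0$ |

The alignment has one *region* for each step, in order. The region of $a\to b\vee c$ uses three kinds of columns:

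- a *guide* has 1's exactly at $\ell_a^1,\ell_b^1,\ell_c^2$;
- a *$b$-column* has 1's exactly at the two leaves of $H_b$;
- a *$c$-column* has 1's exactly at the two leaves of $H_c$.

The region contains $P+1$ guides. Between any two consecutive guides lies a *round*, made of $P^2$ $c$-columns, then $P^4$ $b$-columns, then $P^2$ more $c$-columns. Thus $P^4\le L=O(mP^5)$, and every cost parameter is at most $P^4$.

For a given region, let $\Gamma$ consist of $c^2$ and the core nodes on the paths joining $a^1,b^1,c^1$. Admissibility forces the guides to be present throughout $\Gamma$.

Given values $z_a,z_b,z_c$ that satisfy the clause and respect the constants, the *standard labeling* of the region makes each column present at exactly the following nodes.

| Column | Case | Nodes |
|---|---|---|
| Guide | always | $\Gamma\cup\{\ell_a^1,\ell_b^1,\ell_c^2\}$ |
| $c$-column | $z_c=1$ | $H_c$ |
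| $c$-column | $z_c=0$ | $H_c\cup\Gamma\cup\{a^2,b^2\}$ |
| $b$-column | $z_b=1$ | $H_b$ |
| $b$-column | $z_b=0,\ z_c=1$ | $H_b\cup\{b^2\}$ |
| $b$-column | $z_b=z_c=0$ | $H_b\cup\Gamma\cup\{a^2,b^2,a^3,c^3\}$ |

In the last case $z_a=0$, so $a\ne\top$. Any choice of standard labelings for the regions is an admissible extension.

The *overhead* of a region is the character cost of its columns plus the opening costs of all events that meet it, except insertions on switches. On each edge, the overhead depends only on the labeling of that region.

**Lemma A3.** *In a standard labeling, a column is inserted on the switch of $x$ only if $x$ is a variable of the clause with $z_x=1$. It is an anchor of that switch only if $x$ is a symbol of the clause with $z_x=0$. The overhead is at most $(4K+17)P^3$.*

**Proof.** The first two statements can be read from the table. We bound the overhead by type of edge.

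*Core edges.* Each column is present at all core nodes of $\Gamma$ or at none, and at no other core node. A core edge inside $\Gamma$ thus has no event meeting the region. Any other core edge has no anchor in the region, so at most two of its events meet it. The total is at most $(4K+8)P^3$.

*Gates.* Columns are inserted only on the gate of $b$, and only when $z_b=0$ and $z_c=1$. That gate then has no anchor in the region, so the cost is $P^3$. The only deleted columns are the guides, on the gates of $a$ and $b$. They cost $2(P+1)P^2\le3P^3$.

*Switches.* The guides are deleted on the switch of $c$. The $2P^3$ $c$-columns may be deleted on the switches of $a$ and $b$. Together these cost at most $P+1+4P^3\le5P^3$.

*Leaf edges.* No column of the region is present at $\top^3$, so these cost nothing. □

**Lemma A4.** *Suppose that an admissible extension costs less than $P^4$. Then the region of each clause $a\to b\vee c$ contains a column for which one of the following holds:*

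*(i) it is inserted on the switch of $c$, and $c$ is a variable;*

*(ii) it is inserted on the switch of $b$, and $b$ is a variable;*

*(iii) it is an anchor of the switch of $a$, and $a$ is a variable.*

**Proof.** Call an event *confined* to a round if both anchors bounding its segment lie among the columns of the round and its two enclosing guides. An event is confined to at most one round. The region has $P$ rounds, so we can fix one to which no event of cost at least $P^3$ is confined.

The guides are anchors of every edge inside $\Gamma$. On such an edge, any event meeting our round is confined to it. Consequently, each column of the round has the same value at $a^1,b^1,c^1$, and it is present at $c^1$ whenever it is present at $c^2$.

An insertion on the switch of a constant costs $P^4$. If (i) and (ii) fail, no column of the round is therefore inserted on the switch of $b$ or of $c$.

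The $c$-columns of the round are forced at $c^3$, so they are present at $c^2$, and hence at $b^1$. Deleting a whole group of $P^2$ of them on the gate of $b$ would cost $P^4$. Each of the two groups thus contains an anchor of that gate.

The $b$-columns of the round are forced at $b^3$, so they are present at $b^2$. An insertion containing one of them on the gate of $b$ would be confined to the round, because of the two anchors just found. All $P^4$ of them are therefore present at $b^1$, and hence at $a^1$.

Each of these columns that is absent from $a^2$ or $a^3$ is deleted on the gate or the switch of $a$, at a character cost of at least 1. Some $b$-column is thus an anchor of the switch of $a$. It is deleted on the leaf edges of $H_a$, which would cost at least $P^4$ if $a=\top$. So $a$ is a variable, and (iii) holds. □

**Proof of Theorem A2.** Given a schedule $z$, give each region the standard labeling for the values at its step. By Lemma A3, the regions of one run of $z_x$ contain no anchor of the switch of $x$, and every column inserted on that switch lies in a region of some run. The switch therefore has at most $\mathrm{runs}(z_x)$ insertions. The overheads sum to at most $\Lambda$, which proves the upper bound.

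For the lower bound, take any admissible extension. If it costs at least $P^4$, it costs at least $\Lambda\,\mathrm{opt}(I)$. Otherwise, let $i_t$ be a column given by Lemma A4 for step $t$. Put $z_x(t)=1$ if and only if $i_t$ lies between the first and last columns, inclusive, of some insertion on the switch of $x$.

The three cases of the lemma give $z_c(t)=1$, $z_b(t)=1$ and $z_a(t)=0$, respectively, so $z$ is a schedule. Since $i_1<\dots<i_m$, each insertion sets $z_x$ to 1 on an interval of steps. Hence $\mathrm{runs}(z_x)$ is at most the number of insertions on the switch of $x$. The extension thus costs at least $\Lambda$ times the cost of $z$. □

### A.4. Proof of Theorem 4.1

Take an instance of $\varepsilon$-GAP-3SAT with $q$ clauses of three literals each, repetitions allowed. Let $1\le D\le q$ and $s=\lceil q/D\rceil$. Form the usual graph with a triangle of literal occurrences for each clause and an edge between any two complementary occurrences. Add isolated triangles until there are $sD\le2q$ triangles, and split them into $D$ groups of $s$. This gives an $(s,D)$-graph $G$.

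If the formula is satisfiable, an independent set meets all $sD$ triangles. Its complement is a vertex cover of size $2sD$.

In the negative case, every independent set misses at least $\varepsilon q\ge\varepsilon sD/2$ of these triangles. For a vertex cover $C$, let $\theta_j\in[0,1]$ be the fraction of the $s$ triangles of $V_j$ that lie entirely in $C$. Then $\sum_j\theta_j\ge\varepsilon D/2$. By convexity,
$$|C\cap V_j|=2s(1+\theta_j/2)\ge2s(3/2)^{\theta_j},$$
and so $\pi(G)\ge(2s)^D(3/2)^{\varepsilon D/2}$.

Apply Theorems A1 and A2. In time $2^{O(D^2+D\log q)}$, we obtain an IPP instance with $n=12sD+16=\Theta(q)$ leaves. Its optimum satisfies
$$\mathrm{OPT}\le3\Lambda(2sR)^D\quad\text{in the positive case,}$$
$$\mathrm{OPT}\ge(3/2)^{\varepsilon D/2}\Lambda(2sR)^D\quad\text{in the negative case.}$$
A polynomial-time algorithm whose ratio on these instances is below $\frac13(3/2)^{\varepsilon D/2}$ therefore solves $\varepsilon$-GAP-3SAT in time $2^{O(D^2+D\log q)}$.

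*(a)* Dinur's quasi-linear PCP theorem [16] gives constants $\varepsilon>0$ and $c_0\ge1$, and a polynomial-time reduction from 3SAT with $N$ clauses to $\varepsilon$-GAP-3SAT with $q=O(N\log^{c_0}N)$ clauses. By repeating the formula, we may assume $q\ge N$. Take $D=\lceil\sqrt N/\log N\rceil$ and $c=c_0/2+2$. Then $\sqrt n/(\log n)^c=o(D)$ and $D^2+D\log q=o(N)$. An algorithm with the stated ratio would decide 3SAT in time $2^{o(N)}$, contradicting ETH.

*(b)* Let $\varepsilon,\eta$ be as in Gap-ETH, and suppose that a polynomial-time algorithm has ratio $2^{o(\sqrt n)}$. Take $D=\lceil\zeta\sqrt q\,\rceil$, with the constant $\zeta>0$ small enough that the total time is $O(2^{\eta q})$. The ratio is $2^{o(D)}$, so the algorithm separates the two cases for all large $q$. This contradicts Gap-ETH.

*(c)* Consider a monotone formula, viewed as a circuit of fan-in two with $N$ nodes. Let $\tau\ge1$ be the least number of true inputs that satisfy it. Dinur and Safra [9] show that, for every fixed $\xi'>0$, it is NP-hard to approximate $\tau$ within $2^{(\log N)^{1-\xi'}}$.

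Give the inputs weight $N$ and the other nodes weight 1. List the clause $\top\to\text{output}$, the clause $g\to u\vee v$ for each node $g=u\vee v$, and the clauses $g\to u$ and $g\to v$ for each node $g=u\wedge v$. Repeating this list $4N^2$ times gives a simple instance $I$.

A constant schedule shows that $\mathrm{opt}(I)\le N\tau+N-1<2N^2$. An optimal schedule therefore has zero variation in some copy of the list. The inputs that are true in that copy satisfy the formula, so $\mathrm{opt}(I)\ge N\tau$.

Theorem A2 now gives an IPP instance with $nL=N^{O(1)}$ and $\Lambda N\tau\le\mathrm{OPT}\le2\Lambda N\tau$. Taking $\xi'=\xi/2$ proves (c). □

## Appendix B. Integrality gap theorem

This section proves Theorem 5.1. Let $G$ consist of $D$ disjoint triangles, so that $s=1$, $R=12\cdot2^D$ and $\pi(G)=2^D$. Theorems A1 and A2 give an IPP instance with $n=12D+16$ and $\mathrm{OPT}\ge\Lambda(2R)^D$.

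For each step $t$, define a distribution $\nu_t$ on the satisfying values $(z_a,z_b,z_c)$ of its padded clause.

- For $x\to u\vee v$ with $u,v\in V_j$, take $(1,1,0)$ and $(1,0,1)$ with probability $2^{-j}$ each, and $(0,0,0)$ otherwise.
- For $x\to y\vee\bot_1$, take $(1,1,0)$ with probability $2^{-D}$, and $(0,0,0)$ otherwise.
- For $y\to\bot_1\vee\bot_2$, take $(0,0,0)$.

Put $p_x(t)=2^{-j}$ for all $x\in V_j$ and all $t$. Put $p_y(t)=2^{-D}$ at steps of the second kind, and $p_y(t)=0$ elsewhere. Under $\nu_t$, each variable $x$ of the clause is true with probability $p_x(t)$, and the constants have their proper values.

Under every $\mu_e$, region $t$ will receive the standard labeling of a sample from $\nu_t$. Only the correlation between regions will depend on $e$. The probability that $A_v[i]=1$ is then the same for all $e$, so we obtain an edgewise solution. The expected overhead on an edge does not depend on the correlation either. By Lemma A3, these expected overheads sum to at most $\Lambda$.

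If $e$ is not the switch of a variable, sample the regions independently. If $e$ is the switch of a variable $x$, draw $\theta$ uniformly from $[0,1)$ and put $z_x(t)=1$ exactly when $\theta<p_x(t)$. Then sample region $t$ from $\nu_t$, conditioned on this value whenever $x$ occurs in its clause.

By Lemma A3, the switch of $x$ has at most $\mathrm{runs}(z_x)$ insertions. The expected number of runs is $2^{-j}$ for $x\in V_j$. It is $(3R)^D2^{-D}$ for $y$, since there are $(3R)^D$ occurrences of level $D+1$. Moreover,
$$\sum_{j=1}^D3\cdot2^{-j}w_j=18(3R)^D\sum_{j=1}^D(6R)^{-j}\le\frac{18(3R)^D}{6R-1}\le(3R/2)^D.$$
The value of the edgewise solution is therefore at most
$$\Lambda\bigl(2(3R/2)^D+1\bigr)\le3\Lambda(3R/2)^D\le3(3/4)^D\,\mathrm{OPT}.\qquad\square$$
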